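\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{{\sf E}}
\newcommand{\tPr}{\widetilde{\Pr}}
\newcommand{\trho}{\tilde\rho}
\newcommand{\dmin}{d_{\min}}

\begin{document}

\title{Two-Sided Bounds for the Accumulate Distribution of the Minimum Cut Capacity of Weighted Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum cut capacity $\lambda$ of a network is the largest rate available to every source--sink pair.
For a random graph with $k$ vertices, $n$ edges and i.i.d.\ weights in $\{1,\ldots,q\}$, Wadayama and Fujii
gave a lower bound on $\Pr[\lambda\ge\delta]$. Their bound is vacuous once $k\rho\ge1$, where $\rho$ is the
probability that a given vertex has weighted degree below $\delta$.
In this paper, we derive explicit upper and lower bounds for finite $k$, and the lower bound is never worse than theirs.
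Our main result is that, for large $k$ and edge density bounded away from one,
$\Pr[\lambda\ge\delta]=(1-\rho)^k(1+O(\xi))$ whenever $\xi=k\rho^2\ln(e/\rho)$ is below a constant.
At such densities, $(1-\rho)^k$ is within $O(\ln k/k)$ of the true value for every $\delta$.
We also prove, at every density, that $\lambda$ equals the minimum weighted degree with probability $1-O(\ln k/k)$.
These estimates are uniform over $q$ and the weight distribution, and an example attains the order of each error term.
\end{abstract}

\section{Introduction}

The rate at which a network can carry information is limited by its cuts \cite{Ahlswede}.
When links appear at random and have random capacities, the minimum cut capacity $\lambda$ is a random variable,
and a designer needs the probability that it reaches a target $\delta$.
Following \cite{WF}, we call $\Pr[\lambda\ge\delta]$ the accumulate distribution of $\lambda$.

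For unweighted graphs, much is known. Erd\H{o}s and R\'enyi found the limiting probability of $\delta$-connectivity for
fixed $\delta$ \cite{ER}. Ivchenko \cite{Ivchenko} and Bollob\'as and Thomason \cite{BT} showed that the connectivity
and the minimum degree agree with probability tending to one; the latter work allows $\delta$ to grow arbitrarily with the graph.
For $\delta=1$, where the weights play no role, Bender, Canfield and McKay obtained an asymptotic formula for every number of edges \cite{BCM}.

For weighted graphs, Karger \cite{Karger} and Ramamoorthy et al.\ \cite{RSW} proved concentration results,
which locate cut capacities but do not give their distribution.
Wadayama and Fujii \cite{WF} bounded the accumulate distribution from below for the weighted Erd\H{o}s--R\'enyi ensemble.
They computed an average cut weight distribution by a coding theoretic method and applied the Markov inequality.
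The method was later extended to $s$-$t$ cuts in graphs with a specified degree distribution \cite{FW}.
The bound of \cite{WF} is at most $1-k\rho$, where $k$ is the number of vertices and $\rho$ is the probability
that a given vertex has weighted degree below $\delta$. It therefore says nothing when $k\rho\ge1$.

In this paper, we show that $1-k\rho$ should be replaced by $(1-\rho)^k$, and we bound the error of this formula on both sides.
We work with the ensemble of \cite{WF}.
Theorem~\ref{th:degree} shows that $\lambda$ is the minimum weighted degree except with probability $O(\ln k/k)$,
for all edge densities and weight distributions.
Theorem~\ref{th:finite} gives explicit bounds for finite $k$ which imply the bound of \cite{WF}.
The main result, Theorem~\ref{th:main}, assumes that $k$ is large, that the density is at most $1-\varepsilon$, and that
$\xi=k\rho^2\ln(e/\rho)$ is below a constant. It determines $\Pr[\lambda\ge\delta]$ up to a factor $1+O(\xi)$.
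The last assumption allows $k\rho$ to be of order $\sqrt{k/\ln k}$, far into the upper tail of $\lambda$.
The weight distribution may vary arbitrarily with $k$, so the cut capacities need not be concentrated.
For a fixed weight distribution other than a point mass, we obtain a weaker additive estimate at all densities.

The analysis conditions on one vertex having a small degree and couples the resulting graph with the original one.
This is the coupling approach to Poisson approximation \cite{BHJ}. It has been combined with induction for unweighted
degree counts by Goldstein \cite{Goldstein}, and by Chen, Goldstein and R\"ollin \cite{CGR}, who also relocate edges to keep
their number fixed. Passing to a smallest violating set and sprinkling extra edges are standard devices as well.
Our task is to obtain estimates that do not depend on the weight distribution and that control the relative error.

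\section{Preliminaries}

This section fixes the notation, restates the bound of \cite{WF}, and collects the tools used later.

\subsection{Notation and definitions}

Let $V=[1,k]$ with $k\ge4$, where $[a,b]$ is the set of integers from $a$ to $b$, and let $N=\binom k2$.
A weighted graph assigns a non-negative integer weight to each of the $N$ pairs of vertices. The pairs of positive weight are
its edges, and the other pairs are \emph{empty}.
For $X\subset V$, the cut weight $\omega(X)$ is the total weight of the pairs joining $X$ to $V\setminus X$. We write
\[
\lambda=\min_{\emptyset\ne X\ne V}\omega(X),\qquad d(v)=\omega(\{v\}),\qquad \dmin=\min_{v\in V}d(v).
\]
For $u<k/2$, let $\mathcal X_u$ be the family of all $u$-subsets of $V$. For $u=k/2$, let it consist of those that contain vertex $1$.
Every cut is then represented exactly once. Put $N_u=|\mathcal X_u|$.

\subsection{Random graph ensemble}

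Let $1\le n\le N$ and $p=n/N$, and let $\mu$ be a probability measure on $[1,q]$.
A graph $G$ from the ensemble $\mathcal E$ has a uniformly chosen set of $n$ edges, with independent weights of law $\mu$.
The symbols $\Pr$ and $\E$ refer to $\mathcal E$. With $f(x)=\sum_w\mu(w)x^w$, define
\[
h_i(t)=\sum_{w<t}[x^w]f(x)^i,\qquad
H(i;M,n,m)=\frac{\binom mi\binom{M-m}{n-i}}{\binom Mn},\qquad
\Phi(M,n,m;t)=\sum_iH(i;M,n,m)h_i(t).
\]
Here $h_i(t)$ is the probability that $i$ edges have total weight below $t$, so it is non-increasing in $i$.
The value $\Phi(M,n,m;t)$ is the same probability for $m$ given pairs when $n$ edges are placed among $M$ pairs.

Fix an integer $\delta\ge1$ and call $v$ \emph{deficient} if $d(v)<\delta$. The probability of this event is
$\rho=\Phi(N,n,k-1;\delta)$. When $\rho>0$, put
\[
L=\ln(e/\rho),\qquad \xi=k\rho^2L .
\]
Let $B_S$ be the event that no vertex of $S$ is deficient, and put $Q_s=\Pr[B_S]$ for $|S|=s$. Thus $Q_k=\Pr[\dmin\ge\delta]$.
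In this notation, Theorem~2 of \cite{WF} reads
\begin{equation}\label{eq:WF}
\Pr[\lambda\ge\delta]\ge1-k\rho-\sum_{2\le u\le k/2}N_u\,\Phi(N,n,u(k-u);\delta).
\end{equation}

We also use the \emph{product ensemble}, in which all $N$ weights are independent with the law $\nu$ given by
$\nu(0)=1-p$ and $\nu(w)=p\mu(w)$ for $w\ge1$. Its probability is denoted by $\tPr$, and $\trho(t)=\tPr[d(1)<t]$.
Conditioning this ensemble on having $n$ edges gives $\mathcal E$.

The letters $C$ and $c$ denote positive constants that may change from line to line.
They are absolute unless a dependence is stated.

\subsection{Probabilistic tools}

We use the following published results.
\begin{itemize}
\item \emph{Harris' inequality} \cite{Harris}. A non-decreasing function and a non-increasing function of independent
real random variables have non-positive covariance.
\item \emph{Finner's inequality} \cite{Finner}. If events $A_i$ are determined by independent random variables, and each variable is
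involved in at most $m$ of them, then $\Pr[\bigcap_iA_i]\le\prod_i\Pr[A_i]^{1/m}$.
\item \emph{Strassen's theorem} \cite{Strassen}. If random vectors with finite ranges satisfy $\E[\varphi(x^*)]\le\E[\varphi(x)]$
for every non-decreasing $\varphi$, then they can be coupled so that $x^*\le x$ coordinatewise.
\item \emph{The DKW inequality} \cite{Massart}. For $m$ i.i.d.\ real variables, let $J$ be the supremum over $t$ of the absolute
difference between the number of variables that are at least $t$ and its mean. Then $\Pr[J>z]\le2e^{-2z^2/m}$.
\item \emph{Lower tail bounds} \cite{Hoeffding}. A binomial or hypergeometric variable $Z$ with mean $\bar Z$ satisfies
\begin{equation}\label{eq:mgf}
\E[e^{z(\bar Z-Z)}]\le e^{z^2\bar Z/2}\quad(z\ge0),\qquad \Pr[Z\le\bar Z/2]\le e^{-\bar Z/8}.
\end{equation}
\end{itemize}
Write $y^+=\max(y,0)$. For an event $A$ of positive probability, Jensen's inequality and (\ref{eq:mgf}) give
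$\exp(z\E[(\bar Z-Z)^+\mid A])\le2e^{z^2\bar Z/2}/\Pr[A]$. Optimizing $z$, we obtain
\begin{equation}\label{eq:deficit}
\E[(\bar Z-Z)^+\mid A]\le\sqrt{2\bar Z\ln(2/\Pr[A])}.
\end{equation}

The next lemma is a standard type of comparison between the two ensembles.

\begin{lemma}\label{lem:compare}
Let $k\ge10$ and $|U|\le3k/4$. If an event $A$ is determined by the weights of the pairs meeting $U$, then $\Pr[A]\le10\,\tPr[A]$.
In particular, $\rho\le10\trho(\delta)$ and
\begin{equation}\label{eq:tail}
\Pr[\dmin\ge\delta]\le10e^{-k\trho(\delta)/5}\le10e^{-k\rho/50}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The ensembles coincide if $p=1$, so let $p<1$. The number $M$ of pairs disjoint from $U$ is at least $N/25$.
A configuration with $j$ edges on the other pairs has likelihood ratio
\[
\frac{\Pr[\mathrm{Bin}(M,p)=n-j]}{\Pr[\mathrm{Bin}(N,p)=n]}.
\]
The denominator is at least $(8Np(1-p))^{-1/2}$ \cite[Ch.~10, Lemma~7]{MS}.
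Since $|1-p+pe^{\mathrm it}|\le\exp(-2p(1-p)t^2/\pi^2)$ for $|t|\le\pi$, Fourier inversion bounds the numerator by
$(\pi/(8Mp(1-p)))^{1/2}$. The ratio is thus at most $5\sqrt\pi<10$.
For (\ref{eq:tail}), take $|U|=\lfloor k/2\rfloor$. Finner's inequality gives $\tPr[B_U]\le(1-\trho(\delta))^{|U|/2}$.
\end{IEEEproof}

\section{Minimum cut and minimum weighted degree}

In this section, we bound the contribution of the cuts with at least two vertices on each side.

\subsection{Preparation}

For $|X|=u\ge2$, let $E_X(\delta,\delta')$ be the event that $\omega(X)<\delta$ and that at least $u/2$ pairs inside $X$
have weight greater than $\delta'/(2u-2)$.

\begin{lemma}\label{lem:witness}
If $\lambda<\delta\le\dmin$, then $E_X(\delta,\delta)$ holds for some $X\in\mathcal X_u$ with $2\le u\le k/2$.
\end{lemma}
\begin{IEEEproof}
Take $X\in\mathcal X_u$ with $\omega(X)<\delta$ and $u$ as small as possible. Then $u\ge2$.
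For $v\in X$, let $a$ be the total weight between $v$ and $X\setminus\{v\}$. By minimality,
\[
0<\omega(X\setminus\{v\})-\omega(X)=2a-d(v),
\]
so $a>\delta/2$. Every vertex of $X$ therefore lies on an edge inside $X$ of weight greater than $\delta/(2u-2)$.
There must be at least $u/2$ such edges.
\end{IEEEproof}

The following lemma needs no assumption on $\mu$. The reason is that heavy edges must be rare if a vertex is to have
a given chance of being deficient.

\begin{lemma}\label{lem:cuts}
Let $0<\sigma\le1$ and $\ell=\ln(e/\sigma)$. Assume that $\trho(\delta)\le\sigma$ and $\trho(\delta')\ge\sigma/2$.
For $X\in\mathcal X_u$ with $2\le u\le k/2$, we have
\begin{align}
N_u\tPr[E_X(\delta,\delta')]&\le\bigl(Ck\sigma^2\ell\,e^{2u\ell/k}\bigr)^{u/2},\label{eq:cut1}\\
N_u\tPr[E_X(\delta,\delta')]&\le\bigl(C(k\sigma^2\ell+\sigma)\bigr)^{u/2}.\label{eq:cut2}
\end{align}
\end{lemma}
\begin{IEEEproof}
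Arrange the $m=u(k-u)$ pairs of the cut in a cycle. If $\omega(X)<\delta$, then each of the $m$ windows of $k-1$
consecutive pairs has weight below $\delta$. Each pair lies in $k-1$ windows, so Finner's inequality gives
$\tPr[\omega(X)<\delta]\le\sigma^{m/(k-1)}\le\sigma^{u(1-u/k)}$.

Call a pair \emph{heavy} if its weight exceeds $\delta'/(2u-2)$, and let $\alpha$ be the probability of this.
A vertex with weighted degree below $\delta'$ has fewer than $2u$ heavy pairs. Hence
\[
\sigma/2\le\Pr[\mathrm{Bin}(k-1,\alpha)\le2u]\le e^{2u}(1-\alpha+\alpha/e)^{k-1}\le e^{2u-(k-1)\alpha/2},
\]
which gives $\alpha\le Cu\ell/k$. With $j=\lceil u/2\rceil$, the probability of at least $j$ heavy pairs inside $X$ is at most
$\binom{\binom u2}{j}\alpha^j\le(eu\alpha)^j$. It is therefore at most $\min(1,Cu^2\ell/k)^{u/2}$.

The two conditions involve disjoint sets of pairs, and $N_u\le(ek/u)^u$. Thus
\[
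N_u\tPr[E_X(\delta,\delta')]\le\bigl(C\sigma^{2-2u/k}\min(k\ell,\,k^2/u^2)\bigr)^{u/2}.
\]
This proves (\ref{eq:cut1}), and also (\ref{eq:cut2}) for $u\le k/\ell$.
For $k/\ell<u\le k/4$, the base is at most $C\sigma^{3/2}\ell^2\le C\sigma$.
For $u>k/4$, it is at most $C\sigma$, because $2-2u/k\ge1$.
\end{IEEEproof}

\subsection{Probability that the minimum cut isolates a vertex}

\begin{theorem}\label{th:degree}
There is an absolute constant $C$ such that, for all $k\ge4$ and all $n$, $q$ and $\mu$,
\[
\Pr[\lambda\ne\dmin]\le C\,\frac{\ln k}{k}.
\]
\end{theorem}
\begin{IEEEproof}
We may assume that $k$ is large. Suppose that $\lambda<\dmin$, and put $t=\lambda+1\le\dmin$.
We have $\trho(t)>0$, since otherwise any $k-1$ pairs, and hence any cut, would have weight at least $t$.
If $\trho(t)>k^{-2/3}/2$, then $\dmin$ is at least the smallest integer with this property.
By (\ref{eq:tail}), this case has probability at most $10\exp(-k^{1/3}/10)$.

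Otherwise, $\sigma/2<\trho(t)\le\sigma$ for some power of two $\sigma\le k^{-2/3}$.
Fix $\sigma$, and let $[t',t'']$ be the set of integers satisfying these inequalities.
By Lemma~\ref{lem:witness}, some event $E_X(t'',t')$ holds, and moreover $\dmin\ge t'$.
For each $X$, fix a set $S\subset V\setminus X$ of size $\lfloor k/4\rfloor$, and let $A$ be the event that $d(v)\ge t'$ for all $v\in S$.
The event $A$ is increasing, the event $\omega(X)<t''$ is decreasing, and neither involves the pairs inside $X$.
Lemma~\ref{lem:compare} and the inequalities of Harris and Finner give
\[
\Pr[E_X(t'',t')\cap A]\le10\,\tPr[E_X(t'',t')]\,(1-\sigma/2)^{|S|/2}\le10\,\tPr[E_X(t'',t')]\,e^{-k\sigma/20}.
\]
We sum over $X$ by (\ref{eq:cut2}), whose base tends to zero uniformly for $\sigma\le k^{-2/3}$.
With $y=k\sigma$, the contribution of $\sigma$ is at most
\[
\frac Ck\bigl(y^2\ln(ek/y)+y\bigr)e^{-y/20}.
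\]
The values of $y$ form a geometric progression with ratio two, so the total is at most $C\ln k/k$.
\end{IEEEproof}

\section{Accumulate distribution of the minimum cut capacity}

We first derive bounds for finite $k$ and estimate their error terms. We then convert the additive error into a relative one.
If $\rho=0$, then $\Pr[\lambda\ge\delta]=1$, because every cut contains at least $k-1$ pairs. We assume $\rho>0$ from now on.

\subsection{Bounds for a finite ensemble}

Let $D$ be the number of edges at vertex $1$. For each possible value $j$ of $D$, put
\[
\Psi_j(t)=\Phi(N-k+1,n-j,k-2;t).
\]
Given $D=j$, this is the probability that a fixed other vertex has weighted degree below $t$ after vertex $1$ is deleted.
When both $j$ and $j+1$ are possible, put
\[
\gamma_j=\max_{0\le t\le\delta}\bigl(\Psi_{j+1}(t)-\Psi_j(t)\bigr),\qquad
\Delta_j=\sum_{i\le j}H(i;N,n,k-1)\Bigl(\frac{h_i(\delta)}{\rho}-1\Bigr).
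\]
The probability that two given vertices are both deficient is
\[
\rho_2=\frac1{\binom Nn}\sum_{a=0}^1\sum_{i,j}\binom{k-2}i\binom{k-2}j\binom{\binom{k-2}2}{n-a-i-j}
\sum_{w<\delta}\bigl([x^w]f(x)^a\bigr)h_i(\delta-w)h_j(\delta-w).
\]
We measure the dependence between vertices by
\begin{equation}\label{eq:theta}
\theta=\frac{\rho_2}{\rho^2}-1+\frac2\rho\sum_j\gamma_j\Delta_j .
\end{equation}

\begin{lemma}\label{lem:coupling}
There is a coupling of $G$ with a graph $G^*$, distributed as $G$ conditioned on vertex $1$ being deficient, with the following property.
For $v\ne1$, the event $F_v$ that $v$ is deficient in exactly one of $G$ and $G^*$ satisfies $\Pr[F_v]\le\theta\rho$.
\end{lemma}
\begin{IEEEproof}
Let $x=(x_v)_{v\ne1}$ be the weights of the pairs $\{1,v\}$, and let $x^*$ have the law of $x$ given $d(1)<\delta$.
The vector $x$ is a uniform rearrangement of $(W_1,\ldots,W_D,0,\ldots,0)$, where $D,W_1,W_2,\ldots$ are independent and each $W_i$ has law $\mu$.
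The average of a non-decreasing $\varphi(x)$ over rearrangements is non-decreasing in $(D,W_1,W_2,\ldots)$,
while the indicator of $d(1)<\delta$ is non-increasing. Harris' inequality gives $\E[\varphi(x^*)]\le\E[\varphi(x)]$.
By Strassen's theorem, we may take $x^*\le x$.
Applying one uniform permutation to both vectors makes their joint law invariant under permutations of the coordinates.

Let $D^*\le D$ be the number of non-zero entries of $x^*$.
Independently, order the remaining $N-k+1$ pairs uniformly at random and give them independent weights of law $\mu$.
Let $G$ consist of $x$ and the first $n-D$ of these pairs, and let $G^*$ consist of $x^*$ and the first $n-D^*$.
Both graphs have the required laws.

Let $G^\circ$ consist of $x^*$ and the first $n-D$ pairs, and let $\rho^\circ$ be the probability that $v$ is deficient in $G^\circ$.
A vertex deficient in $G$ or in $G^*$ is deficient in $G^\circ$. Therefore
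$\Pr[F_v]\le(\rho^\circ-\rho)+(\rho^\circ-\rho_2/\rho)$. Moreover,
\[
\rho^\circ-\frac{\rho_2}\rho=\E\bigl[\Psi_D(\delta-x_v^*)-\Psi_{D^*}(\delta-x_v^*)\bigr]
\le\sum_j\gamma_j\Pr[D^*\le j<D]=\sum_j\gamma_j\Delta_j .
\]
The claim follows from these two inequalities.
\end{IEEEproof}

For $|X|=u$, put $P_u=\Pr[E_X(\delta,\delta)]$ and $\alpha_u=\sum_{w>\delta/(2u-2)}\mu(w)$.
Counting the edges across the cut and inside $X$ gives
\[
P_u=\frac1{\binom Nn}\sum_{i,j}\binom{u(k-u)}i\binom{\binom u2}j\binom{\binom{k-u}2}{n-i-j}
h_i(\delta)\Pr[\mathrm{Bin}(j,\alpha_u)\ge u/2].
\]
Finally, define
\[
R=\sum_{2\le u\le k/2}N_uP_u,\qquad \Gamma=(1-\rho)^k-(1-k\rho).
\]
Note that $0<\Gamma\le\min(k\rho,k^2\rho^2/2)$.

\begin{theorem}\label{th:finite}
For all $k\ge4$, $n$, $q$, $\mu$ and $\delta\ge1$ with $\rho>0$,
\begin{equation}\label{eq:finite}
(1-\rho)^k-\min(\theta,1)\Gamma-R\ \le\ \Pr[\lambda\ge\delta]\ \le\ (1-\rho)^k+\theta\Gamma .
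\end{equation}
The lower bound exceeds the right-hand side of (\ref{eq:WF}) by at least $(1-\theta)^+\Gamma$.
\end{theorem}
\begin{IEEEproof}
Let $S\subset V\setminus\{1\}$ have size $s$. Since $Q_{s+1}=Q_s-\rho\Pr[G^*\in B_S]$, we have
\begin{equation}\label{eq:rec}
Q_{s+1}-(1-\rho)Q_s=\rho\bigl(\Pr[G\in B_S]-\Pr[G^*\in B_S]\bigr).
\end{equation}
By Lemma~\ref{lem:coupling}, the right-hand side has absolute value at most $s\theta\rho^2$. Starting from $Q_0=1$, we get
\begin{equation}\label{eq:Qk}
|Q_k-(1-\rho)^k|\le\theta\rho^2\sum_{s=0}^{k-1}s(1-\rho)^{k-1-s}=\theta\Gamma .
\end{equation}
The union bound gives $Q_k\ge(1-\rho)^k-\Gamma$, and Lemma~\ref{lem:witness} gives $Q_k-R\le\Pr[\lambda\ge\delta]\le Q_k$.
This proves (\ref{eq:finite}). The lower bound equals $1-k\rho-R+(1-\theta)^+\Gamma$, and $P_u\le\Phi(N,n,u(k-u);\delta)$.
This proves the last claim.
\end{IEEEproof}

\subsection{Upper bounds on the error terms}

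The correlation term in (\ref{eq:theta}) is controlled by an entropy argument.

\begin{lemma}\label{lem:entropy}
Let $k\ge10$ and $\kappa\ge1$. If $\Psi_j(\delta)\le\kappa\rho$ for all possible $j$, then
\[
\theta\le\frac{C\kappa L}k+\frac{2\sqrt{2kpL}}\rho\max_j\gamma_j .
\]
\end{lemma}
\begin{IEEEproof}
For $\nu(y)>0$, put $g(y)=\Pr[d(1)<\delta\mid x_2=y]/\rho$. Each coordinate of $x^*$ has law $g\nu$.
By the symmetry between vertices $1$ and $2$, we have $\rho g(y)=\E[\Psi_D(\delta-y)\mid x_2=y]$, so $g\le\kappa$.

Condition on $x_2=y$, and let $D_1$ and $D_2$ count the other edges at vertices $1$ and $2$.
The value $h_{D_1}(\delta-y)$ is non-increasing in $D_1$. The value $\E[h_{D_2}(\delta-y)\mid D_1]$ is non-decreasing in $D_1$,
because the total number of edges is fixed. Both vertices are therefore deficient with conditional probability at most $\rho^2g(y)^2$.
Hence
\[
\frac{\rho_2}{\rho^2}-1\le\sum_y\nu(y)(g(y)-1)^2\le2\kappa\sum_y\nu(y)g(y)\ln g(y),
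\]
where we used $(z-1)^2\le2\kappa(z\ln z-z+1)$ for $0\le z\le\kappa$.
The last sum is the relative entropy of $g\nu$ with respect to $\nu$.
By Lemma~\ref{lem:compare}, the law of $x^*$ has density at most $10/\rho$ with respect to $\nu^{k-1}$.
Relative entropy with respect to a product measure is superadditive over the coordinates, so the sum is at most $\ln(10/\rho)/(k-1)$.

Finally, $\Delta_j\ge0$, and $\sum_j\Delta_j=\E[D]-\E[D^*]\le\sqrt{2kpL}$ by (\ref{eq:deficit}).
\end{IEEEproof}

From here through Corollary~\ref{cor:uniform}, we fix $0<\varepsilon<1$, and the constants may depend on $\varepsilon$ only. We use the condition
\begin{equation}\label{eq:A}
n\le(1-\varepsilon)N,\qquad k\ge k_0(\varepsilon),\qquad \xi\le1,
\end{equation}
where $k_0(\varepsilon)$ is sufficiently large. It implies $\rho\le k^{-1/2}$, and so $L\ge1+\frac12\ln k$.
It also implies $\rho\ge\Pr[D=0]=\prod_{i=0}^{k-2}(1-n/(N-i))\ge e^{-Ckp}$. Consequently,
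\begin{equation}\label{eq:Acons}
k\rho^2\ln k\le2,\qquad L\le Ck,\qquad kp\ge c\ln k,\qquad n\ge4k .
\end{equation}

\begin{lemma}\label{lem:errors}
Under (\ref{eq:A}), we have $\theta\le CL/k$ and $N_uP_u\le(C(\xi+\rho))^{u/2}$ for $2\le u\le k/2$.
If also $\xi\le c$ for a sufficiently small $c$, then $\theta\Gamma+R\le C\xi$.
\end{lemma}
\begin{IEEEproof}
We begin with $\theta$. Put $M=N-k+1$, $m=k-2$ and $n'=n-j-1$. Then $n'\ge\max(n/2,2k)$ and $M-n'\ge\varepsilon N/2$.
When one random edge is added to $n'$ edges, it misses $m$ given pairs with conditional probability at least $1-m/(M-n')\ge1-C/k$.
Thus $(1-C/k)\Psi_{j+1}(\delta)\le\Psi_j(\delta)\le\Psi_{j+1}(\delta)$, and the $k$ values $\Psi_j(\delta)$ are within a constant factor of each other.
Also, $\rho\ge\Pr[x_2=0]\min_j\Psi_j(\delta)\ge\varepsilon\min_j\Psi_j(\delta)$. Hence $\Psi_j(\delta)\le C\rho$ for all $j$.

To bound $\gamma_j$, put $i_0=m(n'+1)/(M+1)$. A direct calculation gives, for $0\le i\le m$,
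\[
1-\frac{H(i;M,n'+1,m)}{H(i;M,n',m)}
=1-\frac{1-\frac{m-i}{M-n'}}{1-\frac i{n'+1}}
=\frac{i_0-i}{1-\frac i{n'+1}}\Bigl(\frac1{M-n'}+\frac1{n'+1}\Bigr).
\]
The law $H(\cdot\,;M,n',m)$ has mean $\bar Z=mn'/M\le kp$, and $i_0\le\bar Z+1$.
The last expression is therefore at most $(C/n)(1+(\bar Z-i)^+)$.
We multiply by $H(i;M,n',m)h_i(t)$, sum over $i$ and apply (\ref{eq:deficit}). For $1\le t\le\delta$ and $\psi=\Psi_{j+1}(t)$, this yields
\[
\Psi_{j+1}(t)-\Psi_j(t)\le\frac Cn\,\psi\sqrt{kp\ln(e/\psi)}\le\frac Cn\,\rho\sqrt{kpL}.
\]
In the last step, we used $\psi\le\min(1,C\rho)$ and the monotonicity of $z\sqrt{\ln(e/z)}$ on $(0,1]$.
Since $kp/n=2/(k-1)$, Lemma~\ref{lem:entropy} gives $\theta\le CL/k$. It follows that $\theta\Gamma\le C\xi$.

We next show that $\sigma=\trho(\delta)$ is at most $C\rho$. For $0\le i\le\min(2p,1)(k-1)$, expanding the binomial coefficients gives
\[
\frac{H(i;N,n,k-1)}{\Pr[\mathrm{Bin}(k-1,p)=i]}
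\ge\Bigl(1-\frac in\Bigr)^k\Bigl(1-\frac{k-1}{N-n}\Bigr)^k
\ge\Bigl(1-\frac4k\Bigr)^k\Bigl(1-\frac2{\varepsilon k}\Bigr)^k\ge c .
\]
By the Markov inequality, these $i$ carry at least half of the binomial mass. As $h_i(\delta)$ is non-increasing,
they contribute at least half of $\sigma$. Thus $\rho/10\le\sigma\le C\rho$.

Lemma~\ref{lem:compare} and (\ref{eq:cut2}) now give the stated bound on $N_uP_u$.
For $u=2,3$, inequality (\ref{eq:cut1}) and $L\le Ck$ give the better bound $(C\xi)^{u/2}$.
Since $\rho^2\le\xi\le c$, summing over $u$ gives $R\le C\xi+C(\xi+\rho)^2\le C\xi$.
\end{IEEEproof}

\subsection{Conditioning on the edges at a few vertices}

The additive error $C\xi$ exceeds $(1-\rho)^k$ when $k\rho$ is large. To obtain a relative error,
we show that information about a few vertices does not greatly increase the probability of $B_S$.

Let $|X|=u$ and $Y=V\setminus X$. For $i\in X$, \emph{row} $i$ consists of the pairs $\{i,y\}$ with $y\in Y$.
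The \emph{profile} of a graph consists of the multiset of weights in each row and the number $n_Y$ of edges inside $Y$.
Given its profile, the graph $G$ has the following \emph{canonical law} on the pairs meeting $Y$:
the rows are independent uniform rearrangements of their multisets and, independently, $Y$ contains $n_Y$ uniformly placed
edges with i.i.d.\ weights of law $\mu$.

For $S\subset Y$ and any graph $K$, let $\beta_S(K)$ be the probability of $B_S$ under the canonical law of the profile of $K$.
It is non-decreasing in $n_Y$ and in the sorted entries of each row.

\begin{lemma}\label{lem:moment}
Assume (\ref{eq:A}), and let $2\le u\le\sqrt k$, $S\subset Y$, $s=|S|$ and $r=\ln k$.
If $Q_t\le2(1-\rho)^t$ for all $0\le t\le s$, then
\[
\E[\beta_S(G)^r]^{1/r}\le C^u(1-\rho)^s .
\]
\end{lemma}
\begin{IEEEproof}
For $i\in X$, put
\[
J_i=\max_{1\le w\le q}\bigl|\#\{\text{entries of row $i$ that are at least }w\}-(k-u)\nu([w,q])\bigr|,
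\]
and let $J=\sum_{i\in X}J_i$. Counting edges, by the case $w=1$, shows that every graph with $n$ edges satisfies
\begin{equation}\label{eq:nY}
\Bigl|n_Y-p\binom{k-u}2\Bigr|\le J+u^2 .
\end{equation}
Put $b=\sqrt{k\ln k}$. We first prove that every graph $K$ with $n$ edges satisfies
\begin{equation}\label{eq:beta}
\beta_S(K)\le4(1-\rho)^s\exp\bigl(C\rho(J(K)+ub)\bigr).
\end{equation}
Set $a_i=J_i(K)+b$ for $i\in X$ and $a_0=J(K)+ub+2u^2$. Let $\tau_i=\lceil4a_i/\varepsilon\rceil$ for $i\in X\cup\{0\}$, and let
$\tau=2\tau_0+\sum_{i\in X}\tau_i$. Then $\tau\le C(J(K)+ub)$, so it suffices to show that $\beta_S(K)\le4(1-\rho)^{s-\tau}$.
This is trivial if $\tau\ge s$. Assume that $\tau<s$.

Draw $G'$ from $\mathcal E$. Independently, mark $\tau_i$ uniformly chosen pairs in each row $i$, and $\tau_0$ uniformly chosen pairs inside $Y$.
Form $G''$ from $G'$ by giving weight $q$ to each marked empty pair in a row, and an independent weight of law $\mu$ to each marked empty pair inside $Y$.
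By symmetry, $G''$ has the canonical law given its profile.

By Lemma~\ref{lem:compare} and the DKW inequality, $J_i(G')\le b$ for all $i\in X$ with probability at least $1-20u/k^2\ge3/4$.
On this event, at least a fraction $\varepsilon/2$ of each row of $G'$ is empty. The same is true of the pairs inside $Y$, because $n\le(1-\varepsilon)N$.
In each of these $u+1$ sets of pairs, the number of marked empty pairs is then hypergeometric with mean at least $2a_i\ge2b$.
By (\ref{eq:mgf}), each number is at least the corresponding $a_i$, except with total probability at most $(u+1)e^{-b/4}\le1/4$.

Suppose that all of this happens. For every $w\in[1,q]$, row $i$ of $G''$ has at least $(k-u)\nu([w,q])+J_i(K)$ entries
that are at least $w$. Its sorted entries therefore dominate those of row $i$ of $K$.
Applying (\ref{eq:nY}) to $K$ and $G'$ also gives $n_Y(G'')\ge n_Y(K)$.
Hence $\beta_S(G'')\ge\beta_S(K)$ with probability at least $1/2$.

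Let $T$ be the set of vertices of $Y$ on marked pairs. It is independent of $G'$, and $|T|\le\tau$.
The vertices of $S\setminus T$ have the same weighted degrees in $G'$ and $G''$. Thus
\[
\tfrac12\beta_S(K)\le\Pr[G''\in B_S]\le\Pr[G'\in B_{S\setminus T}]\le Q_{s-\tau}\le2(1-\rho)^{s-\tau},
\]
which proves (\ref{eq:beta}).

In the product ensemble, the $J_i$ are independent, and the DKW inequality shows that $e^{J_i^2/k}$ has mean at most $3$.
Since $zJ_i\le J_i^2/k+z^2k/4$, Lemma~\ref{lem:compare} gives $\E[e^{zJ}]\le10\cdot3^ue^{uz^2k/4}$.
Take $z=Cr\rho$. By (\ref{eq:Acons}), we have $z^2k\le Cr$ and $\rho b\le\sqrt2$. The lemma now follows from (\ref{eq:beta}).
\end{IEEEproof}

\subsection{Asymptotic formula}

We can now prove our main result.

\begin{theorem}\label{th:main}
For every $0<\varepsilon<1$, there are positive constants $c$, $C$ and $k_0$ with the following property.
Let $k\ge k_0$ and $n\le(1-\varepsilon)\binom k2$, and let $q$, $\mu$ and $\delta\ge1$ be arbitrary.
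If $\xi=k\rho^2\ln(e/\rho)\le c$, then
\begin{equation}\label{eq:main}
(1-C\xi)(1-\rho)^k\ \le\ \Pr[\lambda\ge\delta]\ \le\ (1+C\xi)(1-\rho)^k .
\end{equation}
\end{theorem}
\begin{IEEEproof}
If $\rho<1/k$, then $(1-\rho)^k\ge1/4$, and the claim follows from Theorem~\ref{th:finite} and Lemma~\ref{lem:errors}.
Assume that $\rho\ge1/k$, so that $\xi\ge\rho\ge1/k$. Put $r=\ln k$, and note that $k^{1/r}=e$.

We first show, by induction on $s\le k$, that
\begin{equation}\label{eq:ind}
\Bigl|\frac{Q_s}{(1-\rho)^s}-1\Bigr|\le C_1s\rho^2L
\end{equation}
for a constant $C_1$ determined below. We take $c\le\min(1,1/C_1)$. The case $s=0$ is trivial.
Suppose that (\ref{eq:ind}) holds up to $s<k$. Then $Q_t\le2(1-\rho)^t$ for $t\le s$, as Lemma~\ref{lem:moment} requires.
For the coupling constructed in Lemma~\ref{lem:coupling}, equation (\ref{eq:rec}) gives
\begin{equation}\label{eq:rec2}
|Q_{s+1}-(1-\rho)Q_s|\le\rho\sum_{v\in S}\Bigl(\Pr[F_v,\ G\in B_{S\setminus\{v\}}]+\Pr[F_v,\ G^*\in B_{S\setminus\{v\}}]\Bigr).
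\end{equation}
Fix $v\in S$, take $X=\{1,v\}$, and write $\beta=\beta_{S\setminus\{v\}}$.
The law of $(G,G^*)$ is unchanged if we permute the pairs of one row, or the pairs inside $Y$, in the same way in both graphs.
Such permutations preserve $F_v$ and both profiles. In addition, the weights assigned to pairs inside $Y$ are i.i.d.\ and
independent of the rest of the construction. Each of $G$ and $G^*$ therefore has the canonical law given $F_v$ and its own profile.
By H\"older's inequality, the summand in (\ref{eq:rec2}) is at most
\[
\Pr[F_v]^{1-1/r}\bigl(\E[\beta(G)^r]^{1/r}+\E[\beta(G^*)^r]^{1/r}\bigr).
\]
Lemmas~\ref{lem:coupling} and \ref{lem:errors} give $\Pr[F_v]\le C\rho L/k$. Since $\rho L/k\ge k^{-2}$, the first factor is also at most $C\rho L/k$.
The law of $G^*$ has density at most $1/\rho\le k$ with respect to that of $G$.
By Lemma~\ref{lem:moment}, the second factor is thus at most $C(1-\rho)^{s-1}$.
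Dividing (\ref{eq:rec2}) by $(1-\rho)^{s+1}$, we obtain
\[
\Bigl|\frac{Q_{s+1}}{(1-\rho)^{s+1}}-\frac{Q_s}{(1-\rho)^s}\Bigr|\le C\rho^2L .
\]
This constant depends on neither $s$, $c$ nor $C_1$. Taking it as $C_1$ completes the induction.

It remains to bound $Q_k-\Pr[\lambda\ge\delta]$. By Lemma~\ref{lem:witness},
\begin{equation}\label{eq:last}
0\le Q_k-\Pr[\lambda\ge\delta]\le\sum_{2\le u\le k/2}N_u\Pr[E_X(\delta,\delta)\cap B_Y],
\end{equation}
where $X$ is any member of $\mathcal X_u$ and $Y=V\setminus X$. Lemma~\ref{lem:errors} gives $N_uP_u\le(C\xi)^{u/2}$.

Let $u\le\sqrt k$. The event $E_X(\delta,\delta)$ is determined by the profile and the weights inside $X$.
Given these, $G$ has the canonical law. By H\"older's inequality, Lemma~\ref{lem:moment} and (\ref{eq:ind}), the term in (\ref{eq:last}) is at most
\[
N_u^{1/r}(N_uP_u)^{1-1/r}\,C^u(1-\rho)^{k-u}\le(C\xi)^{u/2}(1-\rho)^k,
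\]
where we used $N_u^{1/r}\le e^u$ and $\xi^{-1/r}\le e$.
For $u>\sqrt k$, the same bound holds because $(1-\rho)^{-k}\le e^{2k\rho}\le e^{2u}$.
When $c$ is small, the sum in (\ref{eq:last}) is therefore at most $C\xi(1-\rho)^k$.
Together with (\ref{eq:ind}) for $s=k$, this proves (\ref{eq:main}).
\end{IEEEproof}

The theorem yields an estimate that holds for every $\delta$.

\begin{corollary}\label{cor:uniform}
If $k\ge k_0(\varepsilon)$ and $n\le(1-\varepsilon)\binom k2$, then for all $q$, $\mu$ and $\delta\ge1$,
\[
\bigl|\Pr[\lambda\ge\delta]-(1-\rho)^k\bigr|\le C\min(1,k\rho)\,\frac{\ln k}k ,
\]
where $C$ depends only on $\varepsilon$. Equivalently, $\Pr[\lambda<\delta]=(1-(1-\rho)^k)(1+O(\ln k/k))$.
\end{corollary}
\begin{IEEEproof}
If $\xi\le c$, we apply Theorem~\ref{th:main}. For $k\rho\le1$, we have $\xi\le k\rho\cdot\ln(ek)/k$.
For $k\rho>1$, we have $\xi(1-\rho)^k\le(k\rho)^2e^{-k\rho}\ln(ek)/k$.
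If $\xi>c$, then $\rho\ge k^{-2/3}$ for large $k$, and both $\Pr[\lambda\ge\delta]$ and $(1-\rho)^k$ are at most $10\exp(-k^{1/3}/50)$ by (\ref{eq:tail}).
The two forms are equivalent because $1-(1-\rho)^k$ is within a constant factor of $\min(1,k\rho)$.
\end{IEEEproof}

For a fixed, non-constant weight, the density restriction can be removed at the price of a larger error.
The next result includes the complete graph.

\begin{corollary}\label{cor:dense}
Suppose that $\mu$ is not a point mass. There is a constant $C$, depending only on $\mu$, such that for all $k\ge4$, $1\le n\le\binom k2$ and $\delta\ge1$,
\[
\bigl|\Pr[\lambda\ge\delta]-(1-\rho)^k\bigr|\le C\,\frac{(\ln k)^{3/2}}{\sqrt k}.
\]
\end{corollary}
\begin{IEEEproof}
Constants in this proof depend on $\mu$. We may assume that $k$ is large and, by Corollary~\ref{cor:uniform}, that $p>1/2$.
By Theorem~\ref{th:degree}, it suffices to bound $|Q_k-(1-\rho)^k|$.
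This is at most $10/k$ if $\rho<k^{-2}$, by the union bound, or if $\rho>50\ln k/k$, by (\ref{eq:tail}).
Assume that $\rho$ lies between these values.

Let $a<b$ be two points in the support of $\mu$. Among $i\ge k/4$ independent weights, at least $i\mu(b)/2$ equal $b$,
except with probability $e^{-ck}$. By symmetry among the weights,
\[
h_i(t+1)\le\frac2{\mu(b)}\Pr[W_1=b,\ W_1+\cdots+W_i\le t]+e^{-ck}
\le2h_{i-1}(t-a)+e^{-ck}\le\frac2{\mu(a)}h_i(t)+e^{-ck}.
\]
We iterate this $q$ times and average over $i$, using (\ref{eq:mgf}) to discard $i<k/4$. We obtain
\[
\Psi_j(\delta+q)\le C(\Psi_j(\delta)+e^{-ck}),\qquad \Pr[d(2)<\delta+q]\le C(\rho+e^{-ck})\le C\rho .
\]
Deleting one of $n-j$ edges at random lowers a weighted degree by at most $q$, and it does so with probability at most $k/(n-j)$. Hence
\[
\gamma_j\le\frac Ck\Psi_j(\delta+q)\le\frac Ck(\Psi_j(\delta)+e^{-ck}).
\]
The values $\Psi_j(\delta)+e^{-ck}$ are therefore within a constant factor of each other.
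Since $\E[\Psi_D(\delta)]\le\Pr[d(2)<\delta+q]$, they are all at most $C\rho$, and so $\gamma_j\le C\rho/k$.
Lemma~\ref{lem:entropy} gives $\theta\le C\sqrt{\ln k/k}$. The claim follows from (\ref{eq:Qk}) and $\Gamma\le k\rho\le50\ln k$.
\end{IEEEproof}

\section{Tightness of the bounds}

We examine the results on two examples that can be evaluated analytically.

The first example attains the order of the error terms. Let $\delta=1$ and $n=\frac k2(\ln k+o(1))$, with any $\mu$.
Then $p\sim\ln k/k$, and a vertex is deficient exactly when it is isolated.
A given set of $s$ vertices meets $m_s=s(k-1)-\binom s2$ pairs. Uniformly for $s\le2\ln k$, the probability $\rho_s$ that they are all isolated satisfies
\[
-\ln\rho_s=-\sum_{i=0}^{m_s-1}\ln\Bigl(1-\frac n{N-i}\Bigr)
=-m_s\ln(1-p)+\frac pN\binom{m_s}2(1+O(p))
=-m_s\ln(1-p)+s^2p+O(s^2p^2).
\]
It follows that $k\rho\to1$, that $\xi\sim p$, and that $\rho_s=\rho^s(1-\binom s2p+O(s^4p^2))$.
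The Bonferroni inequalities, truncated at $s=\lceil\ln k\rceil$, give
\begin{equation}\label{eq:example}
Q_k=(1-\rho)^k-p\binom k2\rho^2(1-\rho)^{k-2}+O(p^2)=(1-\rho)^k-\Bigl(\frac1{2e}+o(1)\Bigr)p .
\end{equation}

Let $Z$ be the number of components consisting of a single edge. We have
\[
\E[Z]=N\rho_2\,\frac n{\binom{k-2}2-n+1}\sim\frac p2,\qquad \E[Z(Z-1)]=O(k^4p^2\rho_4)=O(p^2).
\]
Given that a particular pair is such a component, the rest is a uniform graph with $k-2$ vertices and $n-1$ edges.
By (\ref{eq:example}), it has no isolated vertex with probability $1/e+o(1)$. Therefore
\[
\Pr[\lambda=0<\dmin]\ge\E[Z;\ \dmin\ge1]-\E[Z(Z-1)]=\Bigl(\frac1{2e}+o(1)\Bigr)\frac{\ln k}k,
\]
and hence
\[
\Pr[\lambda\ge1]\le(1-\rho)^k-\Bigl(\frac1e+o(1)\Bigr)\frac{\ln k}k .
\]
Thus none of the error terms in Theorem~\ref{th:degree}, Theorem~\ref{th:main} and Corollary~\ref{cor:uniform} can be
multiplied by a factor tending to zero with $k$.
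In this example, the true probability and both sides of (\ref{eq:finite}) tend to $1/e$, whereas the right-hand side of (\ref{eq:WF}) is at most $o(1)$.

The second example shows that some restriction on the density or on the weights is necessary.
Let $\mu$ be the point mass at $w$, and let $n=N-1$ and $\delta=(k-1)w$.
Exactly two vertices are deficient, so $\rho=2/k$ and $\Pr[\lambda\ge\delta]=0$, while $(1-\rho)^k\to e^{-2}$.
The density assumption therefore cannot simply be dropped from Theorem~\ref{th:main}.
Together with Corollary~\ref{cor:dense}, the example shows the following for a fixed $\mu$:
the difference $\Pr[\lambda\ge\delta]-(1-\rho)^k$ tends to zero uniformly in $n$ and $\delta$ if and only if $\mu$ is not a point mass.

\section{Conclusion}

We have replaced the lower bound of \cite{WF} by explicit upper and lower bounds centered at $(1-\rho)^k$.
For large $k$ and densities bounded away from one, this expression has relative error $O(\xi)$ when $\xi$ is small,
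and additive error $O(\ln k/k)$ for every $\delta$. Up to these errors, the weight distribution affects $\Pr[\lambda\ge\delta]$
only through the single number $\rho$.

We have not optimized the constants in the asymptotic results, so Theorem~\ref{th:finite} is the statement to use for a small network.
We do not know whether the rate in Corollary~\ref{cor:dense} is optimal.
A relative estimate for large $\xi$, and the corresponding problem for the ensembles with a specified degree distribution \cite{FW}, are left open.

\end{document}
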